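\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Error structures of arbitrary statistical models:\\ a convolution theorem and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract}
Bouleau and Chorro attach an error structure to a regular parametric model through the inverse of the Fisher matrix. For a real parameter, they show that its images give the asymptotic variance of maximum likelihood. We treat an arbitrary model with an arbitrary prior. Among the error structures obeying the Cram\'er--Rao inequality there is always a largest one, and its squared field operator gives a Gaussian factor in the error of every sequence of estimators. The bound is attained along a subsequence for a generic element of the domain. In smooth models, possibly singular, it is attained for every identifiable $C^1$ function. The construction commutes with countable products and yields the Ornstein--Uhlenbeck structure on the Wiener space. Finally we characterize the error structures that come from a statistical model: each of them comes from a signal observed in white noise.

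\medskip
\textbf{Mathematical subject classification (2020):} 31C25, 62B10, 62F12, 62F15, 62G20.

\textbf{Keywords:} Error structure, Dirichlet form, Cram\'er--Rao inequality, convolution theorem, superefficiency, isometric embedding.

\section{Introduction}

\subsection{Errors and repeated measurements}

Suppose that an instrument is used $n$ times on a system in an unknown state $\theta$, and returns independent readings $X_1,\dots,X_n$ of law $P_\theta$. The quantities most directly accessible are the means $Ph(\theta)=\int h\,dP_\theta$. The average $\bar h_n=\frac1n\sum_i h(X_i)$ estimates $Ph$ with quadratic error $\frac1n\var h$, where $\var h=P(h^2)-(Ph)^2$. If $\Gamma[F]$ is to measure the unavoidable error on $F(\theta)$, in the unit $1/n$, we must therefore have
\begin{equation}\tag{CR}
\Gamma[Ph]\le \var h .
\end{equation}
In a regular model with Fisher matrix $J$, the choice $\Gamma[F]=F'J^{-1}F'^t$ turns (CR) into the Cram\'er--Rao inequality. But (CR) itself involves no derivative, no density and no dimension. We shall see that it determines the whole error calculus.

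\subsection{Error structures and the theorem of Bouleau and Chorro}

Let $(\Theta,\mathcal B,\rho)$ be a probability space. An \emph{error structure} on it is a pair $S=(\D,\Gamma)$, where $\D$ is a subspace of $L^2(\rho)$ containing the constants and $\Gamma:\D\times\D\to L^1(\rho)$ is bilinear, symmetric and nonnegative, with the two properties below. For $F\in\D^k$ we write $\Gamma[F]$ for the matrix $(\Gamma[F_i,F_j])$. Derivatives are row vectors.
\begin{itemize}
\item[1)] If $F\in\D^k$ and $f\in C^1\cap Lip$, then $f(F)\in\D$ and $\Gamma[f(F)]=f'(F)\Gamma[F]f'(F)^t$.
\item[2)] $\D$ is complete for the norm $(\int F^2+\Gamma[F]\,d\rho)^{1/2}$.
\end{itemize}
Unlike \cite{BC}, we do not ask that $\D$ be dense, so as to include non-identifiable models.

We write $S'\preceq S$, and call $S$ \emph{larger} than $S'$, when $\D\subset\D'$ and $\Gamma'\le\Gamma$ on $\D$. By 2), it is enough to check this on a dense subspace of $\D$.

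Bouleau and Chorro \cite{BC} regard $\theta$ as the value of a random variable $V$ of law $\rho$. For a regular identifiable model they postulate $\Gamma[F]=F'J^{-1}F'^t$ and assume that this form is closable (their hypothesis (E)). For a function $\psi$, injective or not, put
\begin{equation}\label{Ga}
G_a=\E_\rho\big[\cN(0,\Gamma[\psi])\mid\psi=a\big],\qquad
\Gamma_\psi(a)=\E_\rho\big[\Gamma[\psi]\mid\psi=a\big].
\end{equation}
Thus $G_a$ is a mixture of normal laws, and its variance $\Gamma_\psi(a)$ is the error on the identity in the image structure. Their main limit theorem (\cite{BC}, Propositions 4.3.5 and 4.3.6) concerns the maximum likelihood estimator $\hat\theta_n$. It says that, given $\psi(V)=a$, the variable $\sqrt n(\psi(\hat\theta_n)-a)$ converges in law to $G_a$, and that its second moment converges to $\Gamma_\psi(a)$. There $\Theta$ is a bounded interval, $J$ is bounded above and below, the likelihood equation has one root, and the model satisfies a Hellinger separation condition. The quantity $\Gamma_\psi$ is shown to be a lower bound for unbiased estimators. The paper ends by asking for an extension to singular $J$, and for a direct statistical identification of $\Gamma$ on the Wiener space.

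\subsection{Results and earlier work}

For \emph{every} model and \emph{every} prior we prove the following.
\begin{itemize}
\item There is a largest error structure $S^V$ satisfying (CR) (Theorem \ref{exist}).
\item For $\psi$ locally in its domain, the normalized error of any sequence of estimators is the sum of an asymptotically $\cN(0,\Gamma[\psi])$ term and an asymptotically independent term. Hence no estimator, biased or not, improves on $G_a$ or $\Gamma_\psi(a)$ on a set of values $a$ of positive measure. This is our main result (Theorem \ref{main}).
\item The domain contains every function that can be estimated with quadratic risk $O(1/n)$. For a generic $\psi$ in the domain, the posterior mean satisfies both conclusions of Bouleau and Chorro along a subsequence (Theorem \ref{sharp}).
\end{itemize}
Section 4 recovers the formula $F'J^{-1}F'^t$, which thus becomes a theorem, and answers the two questions above. Section 5 deals with products. Section 6 determines the error structures of the form $S^V$.

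In finite dimension, for a model differentiable in quadratic mean with invertible $J$, the H\'ajek--Le Cam convolution theorem is known to hold for all estimators at Lebesgue-almost every point (\cite{V98}, Theorem 8.9). The infinite-dimensional versions known to us (\cite{V98}, Theorem 25.20; \cite{JO} and its references) concern regular estimators and start from a given tangent space or limit experiment. Here the estimators are arbitrary, the model need not be dominated or smooth, and the tangent space is produced by the prior. For general priors, Doob's consistency theorem \cite{Do} was refined in \cite{RBGK}, where a $\sqrt n$ rate is transferred from an estimator to the posterior. Our theorem concerns the next order of precision, the limit law. The origins of the tools are given in the remarks.

\section{The Cram\'er--Rao inequality and the error structure of a model}

\subsection{Arbitrary models}

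A \emph{model} is a Markov kernel $(P_\theta)$ from $(\Theta,\mathcal B)$ to a countably generated space $(E,\mathcal F)$. Under $\mathbb P$, the variable $V$ has law $\rho$ and, given $V=\theta$, the $X_i$ are independent with law $P_\theta$. We put $\bar P=\int P_\theta\,d\rho$, $\mathcal A_n=\sigma(X_1,\dots,X_n)$ and $\E_n=\E[\,\cdot\mid\mathcal A_n]$. An \emph{estimator} is a sequence $(T_n)$ with $T_n$ measurable for $\mathcal A_n$. A function of $\theta$ which appears as a random variable is evaluated at $V$.

Let $\W\subset\mathcal B$ be generated by the functions $\theta\mapsto P_\theta(A)$. If $\Theta$ is standard Borel and the model is identifiable, then $\W=\mathcal B$. The law of large numbers and martingale convergence give Doob's theorem \cite{Do}:
\begin{equation}\label{doob}
\E_n b\to b(V)\quad\text{a.s. and in }L^1,\qquad b\in L^1(\W).
\end{equation}

Let $\cH$ be the Hilbert space of $\W\otimes\mathcal F$-measurable functions $g_\theta(x)$ which are square integrable for $\rho(d\theta)P_\theta(dx)$ and satisfy $\int g_\theta\,dP_\theta=0$ a.e. We set
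$$\langle g,r\rangle(\theta)=\int g_\theta r_\theta\,dP_\theta,\qquad |g|^2=\langle g,g\rangle,\qquad \|g\|^2=\int|g|^2d\rho,$$
$$\Delta_n(g)=n^{-1/2}\sum_{i\le n}g_V(X_i).$$
The map $\Delta_n:\cH\to L^2(\mathbb P)$ is an isometry. Given $V$, $\Delta_n(g)$ converges in law to $\cN(0,|g|^2)$. For $h\in L^2(\bar P)$ let $\tilde h=h-Ph\in\cH$. The \emph{simple} elements $\sum_j\mathbf 1_{A_j}\tilde h_j$, with $(A_j)$ a finite partition in $\W$ and $h_j$ bounded, are dense in $\cH$.

A \emph{cylindrical pair} is an element $(F,\dot F)$ of $L^2(\W)\times\cH$ of the form
$$F=f(Ph),\qquad \dot F=\sum_{j\le p}\partial_jf(Ph)\,\tilde h_j,\qquad h\in L^2(\bar P)^p,\quad f\in C^1\cap Lip .$$
Its \emph{plug-in estimator} is $\hat F_n=f(\bar h_n)$. The same $F$ may occur in many pairs.

\begin{lemma}\label{plug}
$\E\big[(\sqrt n(\hat F_n-F)-\Delta_n(\dot F))^2\mid V\big]\to0$ a.s. and in $L^1$.
\end{lemma}

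\pf Given $V$, the vector $Y_n=\sqrt n(\bar h_n-Ph)$ converges in law to a Gaussian vector with the same second moments, so $|Y_n|^2$ is uniformly integrable. The variable under the square tends to $0$ in probability, because $f$ is differentiable, and is bounded by $C|Y_n|$, because $f$ is Lipschitz. This gives a.s. convergence, dominated by $C^2\sum_j\var h_j$.\eop

\subsection{The largest structure satisfying (CR)}

Let $\cG$ be the closure in $L^2(\W)\times\cH$ of the vector space of cylindrical pairs. Put
$$\cH_0=\{g:(0,g)\in\cG\},\qquad \cT=\cH_0^\perp,\qquad \D=\{F:(F,g)\in\cG\text{ for some }g\}.$$
For $F\in\D$ there is exactly one $\nabla F\in\cT$ with $(F,\nabla F)\in\cG$. We define $\Gamma[F]=|\nabla F|^2$ and $S^V=(\D,\Gamma)$.

\begin{theorem}\label{exist}
$S^V$ is an error structure, $\D$ is dense in $L^2(\W)$, and (CR) holds for all $h\in L^2(\bar P)$. If an error structure $S'$ satisfies $Ph\in\D'$ and $\Gamma'[Ph]\le\var h$ for all $h$ in a dense subspace of $L^2(\bar P)$, then $S'\preceq S^V$.
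\end{theorem}

\pf For $f\in C^1\cap Lip$ and $(F_j,g_j)\in\cG$ we have
\begin{equation}\label{chain}
\Big(f(F_1,\dots,F_p),\ \sum_j\partial_jf(F_1,\dots,F_p)\,g_j\Big)\in\cG .
\end{equation}
This is the chain rule for cylindrical pairs, and it extends by dominated convergence.

Let $g\in\cH_0$ and $h=\mathbf 1_A$. Apply (\ref{chain}) to $(0,g)$ and $(Ph,\tilde h)$, with $f(x,y)=xy$ near $\{0\}\times[0,1]$. We get $(Ph)g\in\cH_0$. By the monotone class theorem, $\cH_0$ is stable under multiplication by $L^\infty(\W)$. Hence so is $\cT$, and $\langle g,r\rangle=0$ a.e. for $g\in\cH_0$, $r\in\cT$. In particular
\begin{equation}\label{pyth}
|g|^2=\Gamma[F]+|g-\nabla F|^2\qquad\text{for }(F,g)\in\cG,
\end{equation}
which contains (CR). The stability of $\cT$ and (\ref{chain}) give the chain rule for $\nabla$, hence property 1). The graph of $\nabla$ is $\cG\cap(L^2(\W)\times\cT)$, which is closed, hence property 2). Polynomials in the functions $P\mathbf 1_A$ lie in $\D$ and are dense in $L^2(\W)$.

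Now consider $S'$. By closedness, (CR) holds in $S'$ for all $h$. Applied to rational linear combinations, it gives $\Gamma'[(Ph_1,\dots,Ph_p)]\le(\langle\tilde h_i,\tilde h_j\rangle)$ as matrices. So $\Gamma'[F]\le|\dot F|^2$ for cylindrical pairs. By closedness again, $F\in\D'$ and $\Gamma'[F]\le|g|^2$ for all $(F,g)\in\cG$. Take $g=\nabla F$.\eop

For $F\in\D$, the function $\varepsilon\arctan(F/\varepsilon)$ tends to $0$ with $\varepsilon$, while its gradient tends to $\mathbf 1_{F=0}\nabla F$. Hence $\nabla F=0$ on $\{F=0\}$. As in \cite{BH}, we can then introduce the space $\D_{loc}$ of $\W$-measurable functions $\psi$ for which countably many sets $\{\psi=F_j\}$, with $F_j\in\D$, cover almost all of $\Theta$. On $\{\psi=F_j\}$ we put $\nabla\psi=\nabla F_j$. This defines $\Gamma[\psi]$ and $\Delta_n(\nabla\psi)$.

\medskip
\textbf{Remarks A: i)} The construction uses only the law of the random measure $P_V$. It is therefore invariant under every bimeasurable change of parameter, smooth or not (compare \cite{BC}, Proposition 3.1.3).

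\textbf{ii)} The expression $\int|\dot F|^2d\rho$ is the Fleming--Viot energy, see \cite{ORS}. Removing the non-closable part of a form by a projection is a classical device \cite{Si,BBS}.\eop

\section{Links with asymptotic statistics}

\subsection{Integration by parts given the observations}

The operator $\nabla$ from $L^2(\W)$ to $\cT$ is closed and densely defined. Hence its adjoint $\delta$ has a \emph{dense} domain in $\cT$, and $\delta^*=\nabla$. This fact will replace local asymptotic normality. We extend $\nabla$ and $\langle\cdot,g\rangle$ linearly to complex functions.

\begin{lemma}\label{ibp}
If $g\in\operatorname{Dom}\delta$ and $H\in\D$ is bounded, then
$$\E_n\big[\sqrt n\,H\Delta_n(g)+\langle\nabla H,g\rangle-H\,\delta g\big]=0 .$$
\end{lemma}

\pf It suffices to test against $Y=\prod_{i\le n}h_i(X_i)$ with bounded $h_i$. The function $F=\E[Y\mid V]=\prod_iPh_i$ is cylindrical, with $\dot F=\sum_i\tilde h_i\prod_{j\ne i}Ph_j$. By conditional independence, and since $g\in\cT$,
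$$\E[Y\sqrt n\,\Delta_n(g)\mid V]=\langle\dot F,g\rangle=\langle\nabla F,g\rangle .$$
The expectation to be computed is thus $\int\big(H\langle\nabla F,g\rangle+F\langle\nabla H,g\rangle-FH\,\delta g\big)d\rho$. It vanishes because $\nabla(FH)=H\nabla F+F\nabla H$.\eop

Taking $H=1$ and using the density of $\operatorname{Dom}\delta$, we obtain
\begin{equation}\label{centre}
\|\E_n\Delta_n(g)\|_{L^2}\to0\qquad\text{for all }g\in\cT .
\end{equation}

Call a sequence $(A_n)$ of complex random variables \emph{negligible} if it is uniformly integrable and $\E_nA_n\to0$ in $L^1$. Negligible sequences form a vector space, closed for the norm $\sup_n\|A_n\|_{L^1}$. They can be multiplied by uniformly bounded $\mathcal A_n$-measurable variables. They can also be multiplied by $b\in L^\infty(\W)$, since $(b-\E_nb)A_n\to0$ in $L^1$ by (\ref{doob}) and uniform integrability.

\begin{lemma}\label{key}
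For $F\in\D$ and $g\in\cT$, the following sequence is negligible:
$$e^{i(\sqrt nF+\Delta_n(\nabla F))}\big(e^{i\Delta_n(g)}-e^{-|g|^2/2}\big).$$
\end{lemma}

\pf We first show that for every $r\in\cH$ the sequence
$$A_n(F,r)=e^{i(\sqrt nF+\Delta_n(r))}\big(\Delta_n(g)+i\langle\nabla F-r,g\rangle\big)$$
is negligible.

Let $r=0$. If $g\in\operatorname{Dom}\delta$, Lemma \ref{ibp} with $H=e^{i\sqrt nF}$ gives $\|\E_nA_n(F,0)\|_{L^1}\le n^{-1/2}\|\delta g\|_{L^2}$. The case of any $g\in\cT$ follows by density.

Let $r=\tilde h$. We have $\Delta_n(\tilde h)=\sqrt n(\bar h_n-Ph)$ and $\langle\tilde h,g\rangle=\langle\nabla Ph,g\rangle$. Therefore
$$A_n(F,\tilde h)=e^{i\sqrt n\,\bar h_n}A_n(F-Ph,0),$$
which is negligible because the first factor is $\mathcal A_n$-measurable.

If $r=\sum_j\mathbf 1_{B_j}\tilde h_j$ is simple, then $A_n(F,r)=\sum_j\mathbf 1_{B_j}A_n(F,\tilde h_j)$ is negligible. Finally, $\|A_n(F,r')-A_n(F,r)\|_{L^1}$ is at most
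$$2\|r'-r\|\,\|g\|+\E\big[(2\wedge|\Delta_n(r'-r)|)\,|\langle\nabla F-r,g\rangle|\big].$$
This tends to $0$ uniformly in $n$ as $r'\to r$, since $\Delta_n$ is an isometry and the last factor is a fixed integrable variable. The claim follows.

For $0\le s\le1$ put
$$\Xi_n(s)=e^{i(\sqrt nF+\Delta_n(\nabla F+sg))}\,e^{(s^2-1)|g|^2/2}.$$
Then $\Xi_n'(s)=i\,e^{(s^2-1)|g|^2/2}A_n(F,\nabla F+sg)$. For each $s$ this is negligible, and its $L^1$ norm is at most $\|g\|+\|g\|^2$. By dominated convergence in $s$, the bounded sequence $\Xi_n(1)-\Xi_n(0)$ is negligible.\eop

\subsection{The convolution theorem}

Let $\psi\in\D_{loc}^k$ and let $(T_n)$ be an estimator with values in $\R^k$. We write
$$\Sigma=\Gamma[\psi],\qquad Z_n=\sqrt n\,(T_n-\psi(V)),\qquad \Delta_n=\Delta_n(\nabla\psi),\qquad R_n=Z_n-\Delta_n,$$
and define $G_a$ and $\Gamma_\psi$ by (\ref{Ga}). A \emph{loss} is a function $w:\R^k\to[0,\infty[$ whose sublevel sets are compact, convex and symmetric.

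\begin{theorem}\label{main}
For every model, every prior, every $\psi\in\D_{loc}^k$ and every estimator, the following hold.

1) For $s,t\in\R^k$ and $b\in L^\infty(\W)$,
$$\E_n\Big[b\,e^{it\cdot R_n}\big(e^{is\cdot\Delta_n}-e^{-s\cdot\Sigma s/2}\big)\Big]\to0\quad\text{in }L^1 .$$

2) Suppose that for a.e. $\theta$, given $V=\theta$, $Z_n$ converges in law to some $L_\theta$. Then for a.e. $\theta$ there is a probability $M_\theta$ with
$$L_\theta=\cN(0,\Gamma[\psi](\theta))*M_\theta .$$

3) For every loss $w$ and every $A\in\W$,
$$\liminf_n\E[\mathbf 1_A\,w(Z_n)]\ge\int_A\Big(\int w\,d\cN(0,\Sigma)\Big)d\rho .$$
Moreover, for $\psi_*\rho$-a.e. $a$,
$$\limsup_n\E[w(Z_n)\mid\psi(V)=a]\ge\int w\,dG_a .$$
In particular $\limsup_n n\,\E[\,|T_n-a|^2\mid\psi(V)=a]\ge\operatorname{tr}\Gamma_\psi(a)$.

4) The law of $Z_n$ converges to $\int\cN(0,\Sigma)\,d\rho$ if and only if $R_n\to0$ in probability. In that case the posterior law of $\sqrt n(\psi(V)-T_n)$ converges weakly to $\cN(0,\Sigma(V))$, in $\mathbb P$-probability.
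\end{theorem}

\pf 1) If $\psi\in\D^k$, apply Lemma \ref{key} with $F=-t\cdot\psi$ and $g=\nabla(s\cdot\psi)$, and multiply by $b\,e^{i\sqrt n\,t\cdot T_n}$. In general, split $\Theta$ into countably many sets of $\W$ on each of which $\psi$ agrees a.e. with an element of $\D^k$. The assertion holds when $b$ is carried by one of these sets. It follows for all $b$ because the variables are uniformly bounded.

For $s=t$ we get
\begin{equation}\label{fourier}
\E[b\,e^{it\cdot Z_n}]-\E[b\,e^{it\cdot R_n}e^{-t\cdot\Sigma t/2}]\to0 .
\end{equation}

2) The sequences $Z_n$ and $\Delta_n$ converge in law under $\mathbb P$, so $R_n$ is tight. A tight sequence has a stably convergent subsequence (\cite{HL}, Ch.~3). That is, there is a $\W$-measurable kernel $M_\theta$ such that, along the subsequence, $\E[b\,\varphi(R_n)]\to\int b(\theta)M_\theta(\varphi)\,d\rho$ for $b\in L^\infty(\W)$ and $\varphi$ bounded and continuous. By (\ref{fourier}), $\widehat L_\theta(t)=\widehat M_\theta(t)e^{-t\cdot\Sigma(\theta)t/2}$ for a.e. $\theta$ and all rational $t$, hence all $t$.

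3) Let $C$ be compact, convex and symmetric, let $C^\varepsilon$ be its closed $\varepsilon$-neighbourhood, and take a smooth $\varphi$ with $\mathbf 1_C\le\varphi\le\mathbf 1_{C^\varepsilon}$. Fourier inversion and (\ref{fourier}) give
$$\E[\mathbf 1_A\,\varphi(Z_n)]-\E\big[\mathbf 1_A\,(\varphi*\cN(0,\Sigma))(R_n)\big]\to0 .$$
By Anderson's inequality \cite{An}, translating a symmetric convex set cannot increase its measure under a centered normal law. So $\varphi*\cN(0,\Sigma)\le\cN(0,\Sigma)(C^\varepsilon)$. Letting $\varepsilon\to0$,
$$\limsup_n\mathbb P(V\in A,\ Z_n\in C)\le\int_A\cN(0,\Sigma)(C)\,d\rho .$$
Since $w\wedge m=\int_0^m\mathbf 1_{w>c}\,dc$, Fatou's lemma gives the first inequality for $w\wedge m$, and then for $w$. Next take $A=\psi^{-1}(B)$. As $w\wedge m$ is bounded, the reverse Fatou lemma gives
$$\int_B\limsup_n\E[w(Z_n)\wedge m\mid\psi=a]\,d\psi_*\rho(a)\ge\int_B\Big(\int w\wedge m\,dG_a\Big)d\psi_*\rho(a).$$
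The Borel set $B$ is arbitrary, and we let $m\to\infty$.

4) If $R_n\to0$, the limit law is given by the central limit theorem. Conversely, if $Z_n$ has this limit law, (\ref{fourier}) gives $\E[(1-\cos t\cdot R_n)e^{-t\cdot\Sigma t/2}]\to0$. So $e^{it\cdot R_n}\to1$ in probability for every $t$, and $R_n\to0$.

In that case 1) and (\ref{doob}) show that $\E_ne^{is\cdot Z_n}\to e^{-s\cdot\Sigma(V)s/2}$ in $L^1$ for each $s$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, this convergence holds for almost every $s$. L\'evy's theorem concludes.\eop

\textbf{Remarks B: i)} Suppose that the first inequality of 3) holds with another error structure $S'$, whose domain contains the means $Ph$. Taking $T_n=\bar h_n$ and $w(x)=x^2$ gives (CR), so $S'\preceq S^V$. Thus $S^V$ is the largest such structure for which the theorem is true.

\textbf{ii)} Lemma \ref{ibp} is an abstract form of the identity behind the van Trees inequality \cite{GL}. Rosa \cite{Ro} combines such an identity with Stein's method, on smooth models of finite but growing dimension, to prove Bernstein--von Mises theorems at a fixed parameter. The multiplication by $b(V)$ through martingale convergence is found in \cite{BCPR}. The use of characteristic functions for the convolution theorem goes back to Bickel.\eop

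\subsection{$\Gamma_\psi$ as an asymptotic variance}

Call $(T_n)$ \emph{efficient} if, for a.e. $\theta$, $R_n\to0$ in probability given $V=\theta$. By the central limit theorem and conditional dominated convergence, an efficient estimator satisfies the first conclusion of Bouleau and Chorro:
\begin{equation}\label{law}
\text{for }\psi_*\rho\text{-a.e. }a,\text{ given }\psi(V)=a,\quad\sqrt n(T_n-a)\to G_a\text{ in law.}
\end{equation}

\begin{theorem}\label{sharp}
The model and the prior are arbitrary.

1) If $\psi\in L^2(\W)$ and $\liminf_n n\,\E[(T_n-\psi)^2]<\infty$ for some estimator, then $\psi\in\D$.

2) For all $\psi$ in a dense $G_\delta$ subset of $\D^k$, there is a subsequence along which $T_n=\E_n\psi$ satisfies (\ref{law}) and, for $\psi_*\rho$-a.e. $a$,
\begin{equation}\label{quad}
n\,\E[(T_n-a)(T_n-a)^t\mid\psi(V)=a]\to\Gamma_\psi(a).
\end{equation}

3) Suppose that $\psi\in\D^k$ has an efficient estimator, and also an estimator $(T_n')$ with $n|T_n'-\psi|^2$ uniformly integrable. Then $\E_n\psi$ satisfies (\ref{quad}) in $L^1(\psi_*\rho)$ along the whole sequence.
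\end{theorem}

\pf 1) Let $g\in\operatorname{Dom}\delta$. We have $\E[\psi\Delta_n(g)]=0$. When $T_n\in L^2$, Lemma \ref{ibp} with $H=1$ thus gives
$$\int\psi\,\delta g\,d\rho=\E\big[(T_n-\psi)(\sqrt n\,\Delta_n(g)-\delta g)\big].$$
Letting $n\to\infty$ along a suitable subsequence, $|\int\psi\,\delta g\,d\rho|\le C\|g\|$ with $C$ independent of $g$. So $\psi\in\operatorname{Dom}\delta^*=\D$.

2) The quantity $e_n(\psi)=\|\sqrt n(\E_n\psi-\psi)-\Delta_n(\nabla\psi)\|_{L^2}$ is continuous on $\D^k$. For any square integrable estimator, $\sqrt n(\E_n\psi-\psi)=Z_n-\E_nZ_n$. So by (\ref{centre})
\begin{equation}\label{compare}
\limsup_n e_n(\psi)\le\limsup_n\|R_n\|_{L^2}.
\end{equation}
For a $k$-tuple of cylindrical pairs, Lemma \ref{plug} then gives $\limsup_n e_n(F)\le\|\dot F-\nabla F\|$. Let $(F,\dot F)$ tend to $(\psi,\nabla\psi)$. Since $\nabla F$ is the projection of $\dot F$ on $\cT$, we have $F\to\psi$ in $\D^k$ and $\|\dot F-\nabla F\|\to0$. Hence the open sets $\{\psi:\inf_{n\ge m}e_n(\psi)<1/m\}$ are dense, and by Baire's theorem so is their intersection.

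For $\psi$ in this intersection, choose a subsequence with $\sum e_n(\psi)^2<\infty$. Along it, the remainder of $T_n=\E_n\psi$ satisfies $\E[|R_n|^2\mid V]\to0$ and $\E[|R_n|^2\mid\psi]\to0$ a.s. The first limit gives (\ref{law}). The second gives (\ref{quad}), since $\E[\Delta_n\Delta_n^t\mid\psi=a]=\Gamma_\psi(a)$.

3) Let $(T_n)$ be efficient and let $R'_n$ be the remainder of $T'_n$. The sequence $|\Delta_n|^2$ is uniformly integrable, because it converges in law and has the same mean as its limit. Hence so is $|R'_n|^2$. Use $T_n$ on the event $B_n=\{\sqrt n|T_n-T'_n|\le m\}$ and $T'_n$ elsewhere. The new remainder is $R_n\mathbf 1_{B_n}+R'_n\mathbf 1_{B_n^c}$. The first term tends to $0$ in probability and is bounded by $m+|R'_n|$, so it tends to $0$ in $L^2$. The second is uniformly small in $L^2$ for large $m$, because $R_n-R'_n$ is tight. By (\ref{compare}), $e_n(\psi)\to0$.\eop

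In the examples, efficient estimators will come from the next lemma.

\begin{lemma}\label{select}
Let $\psi$ be real and $\W$-measurable, and let $(F_j,\dot F_j)_{j\ge1}$ be cylindrical pairs such that
$$v(\theta)=\inf\{|\dot F_j|^2(\theta):F_j(\theta)=\psi(\theta)\}<\infty\quad\text{a.e.}$$
Then $\psi\in\D_{loc}$ and $\Gamma[\psi]\le v$. If $\Gamma[\psi]=v$, then $\psi$ has an efficient estimator.
\end{lemma}

\pf The first assertion follows from (\ref{pyth}). If $\Gamma[\psi]=v$, (\ref{pyth}) also shows that for each $m$ and a.e. $\theta$ there is a first index $j_m(\theta)$ with $F_j=\psi$ and $|\dot F_j-\nabla\psi|\le1/m$ at $\theta$. Let $\hat\jmath_{m,n}$ be the value of $j_m$ whose posterior probability exceeds $1/2$, or $1$ if there is none. By (\ref{doob}), almost surely $\hat\jmath_{m,n}=j_m(V)$ for large $n$.

Let $T_{m,n}$ be the plug-in estimator of the pair of index $\hat\jmath_{m,n}$, and $R_{m,n}$ its remainder. Put $\varepsilon_{m,n}=\E[1\wedge|R_{m,n}|\mid V]$. By Lemma \ref{plug}, $\limsup_n\varepsilon_{m,n}\le1/m$ a.s. Choose $n_1<n_2<\cdots$ with $\mathbb P(\sup_{n\ge n_m}\varepsilon_{m,n}>2/m)\le2^{-m}$, and set $T_n=T_{m,n}$ for $n_m\le n<n_{m+1}$. By the Borel--Cantelli lemma, $(T_n)$ is efficient.\eop

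\textbf{Remarks C: i)} Theorem \ref{sharp} 1) is a counterpart, for arbitrary estimators, of van der Vaart's theorem \cite{V91} deducing the differentiability of a functional from the existence of regular estimators.

\textbf{ii)} The generic set in 2) cannot always be all of $\D^k$. Let $P_\theta=\cN(\theta,1)$ and let $\rho$ be uniform on a compact nowhere dense set $C\subset\R$ of positive measure. On $C$ the identity is a uniform limit of smooth functions whose derivative vanishes on $C$, so $\Gamma[Id]=0$. For a Gaussian prior, however, $\Gamma[Id]=1$ by Theorem \ref{param} below. Theorem \ref{main} for that prior, with $A=C$, shows that $\liminf n\,\E[(T_n-V)^2]\ge1$ under $\rho$.\eop

\section{Identification of the structure}

\subsection{Regular and singular parametric models}

Let $\Theta\subset\R^d$ be open and $dP_\theta=p_\theta\,d\mu$, where $p_\theta>0$ and $\theta\mapsto\sqrt{p_\theta}$ is $C^1$ with values in $L^2(\mu)$. The score is the row vector $\ell_\theta=2(\sqrt{p_\theta})'/\sqrt{p_\theta}$, and $J=\int\ell^t\ell\,dP_\theta$. The model need not be identifiable and $J$ may be singular; $J^+$ denotes its pseudo-inverse. We assume:
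\begin{itemize}
\item[(R)] $\rho$-almost every point has a neighbourhood on which the rank of $J$ is constant.
\item[(E$_0$)] If $F_n\in C^1_c(\Theta)$, $F_n\to0$ and $F_n'\to G$ in $L^2(\rho)$, then $G=0$.
\end{itemize}
Both hold in the setting of \cite{BC}. There $J$ is invertible and continuous, and (E$_0$) follows from (E) applied to $\chi F_n$ with $\chi\in C_c^1$. Both also hold if $J$ is real analytic and $\rho$ has a density $q$ with $1/q$ locally integrable.

\begin{theorem}\label{param}
Let $\psi\in C^1(\Theta,\R^k)$ depend on $\theta$ only through $P_\theta$. Then $\psi\in\D_{loc}^k$,
$$\Gamma[\psi]=\psi'J^+\psi'^t,$$
and $\psi$ has an efficient estimator. In particular (\ref{law}) holds along the whole sequence.
\end{theorem}

\pf By polarization we may take $k=1$. Let $(h_j)$ be the indicators of a countable algebra generating $\mathcal F$. The map $\pi=(Ph_j)_j$ is continuous, and $\{\psi\le c\}$ is the inverse image under $\pi$ of the $\sigma$-compact set $\pi(\{\psi\le c\})$. So $\psi$ is $\W$-measurable.

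Let $L^2_0(P_\theta)$ be the space of centered functions in $L^2(P_\theta)$. The $\tilde h_j$ are total in it. Let $\Lambda_\theta$ be the subspace spanned by the components of $\ell_\theta$. The projection of $g$ on $\Lambda_\theta$ has squared norm $\langle g,\ell\rangle J^+\langle g,\ell\rangle^t$. A cylindrical pair built on bounded functions satisfies $F\in C^1$ and $F'=\langle\dot F,\ell\rangle$.

\emph{Upper bound.} Let $J$ have constant rank $r$ near $\theta_0$. Choose $r$ of the functions $Ph_j$ with independent derivatives at $\theta_0$, and call $m$ the resulting map into $\R^r$. Near $\theta_0$ it is a submersion and $\ker m'=\ker J$. Take a chart $U$ around $\theta_0$ in which $U$ is a box and $m$ is a coordinate projection. The derivative of $\sqrt{p_\theta}$ vanishes along the fibres of $m$, so on $U$ the functions $\psi$ and $Ph_j$ are $C^1$ functions of $m$. After shrinking $U$, we have $\psi=f(m)$ and $Ph_j=f_j(m)$ on $U$, with $f,f_j\in C^1\cap Lip$.

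Consider the cylindrical pairs given by $F=f(m)$ and $N_j=Ph_j-f_j(m)$, and fix $\theta\in U$. Since $N_j'=0$ on $U$, the $\dot N_j$ are orthogonal to $\Lambda_\theta$. Together with the $r$ chosen $\tilde h_j$ they are total in $L_0^2(P_\theta)$. As $\dim\Lambda_\theta=r$, their closed span is $\Lambda_\theta^\perp$. Hence
$$\inf_c\Big|\dot F+\sum_jc_j\dot N_j\Big|^2=\psi'J^+\psi'^t\quad\text{on }U,$$
where $c$ runs over finitely supported rational sequences. Each $F+\sum c_jN_j$ equals $\psi$ on $U$, and countably many such $U$ cover almost all of $\Theta$. By Lemma \ref{select}, $\psi\in\D_{loc}$ and $\Gamma[\psi]\le v\le\psi'J^+\psi'^t$.

\emph{Lower bound.} With the same $F$, take cylindrical pairs $(F_n,\dot F_n)\to(F,\nabla F)$. By truncation they can be built on bounded functions. Since $J$ is locally bounded, $F_n'\to\langle\nabla F,\ell\rangle$ in $L^2(\rho)$ on compact sets. Condition (E$_0$), applied to $\chi(F_n-F)$ with $\chi\in C^1_c$, gives $F'=\langle\nabla F,\ell\rangle$ a.e. Projecting $\nabla F$ on $\Lambda_\theta$, we get $\Gamma[\psi]=|\nabla F|^2\ge\psi'J^+\psi'^t$ a.e. on $U$. So $\Gamma[\psi]=v$, and Lemma \ref{select} provides the estimator.\eop

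\textbf{Remarks D: i)} For identifiable models with invertible $J$, the existence of efficient estimators is classical (see \cite{V98}, Ch.~5 and 8). Under the hypotheses of \cite{BC}, Proposition 4.3.5, Theorem \ref{main} 4) shows that ours differs from $\psi(\hat\theta_n)$ by $o_{\mathbb P}(n^{-1/2})$.

\textbf{ii)} The operator $\Gamma$ is that of \cite{BC}, but the global domain can be smaller. For $P_\theta=\cN((\cos\theta,\sin\theta),I)$ and $\rho$ uniform on $]0,2\pi[$, the periodic $H^1$ structure satisfies (CR), so $Id\notin\D$. By Theorem \ref{sharp} 1), this reflects a real obstruction: $\theta$ has no estimator with integrated risk $O(1/n)$.

\textbf{iii)} Let $Q_a$ be the law of $X_1$ given $\psi(V)=a$, and $J^Q$ its Fisher information. In \cite{BC}, Section 4.3.3, the inequality $1/J^Q\ge\Gamma_\psi$ is observed on an example, and no counterexample is found. Here is one. Keep that example, namely $\Theta=\,]-1,1[\,\setminus\{0\}$, $P_\theta=\cN(\theta,1)$, $\psi=\theta^2$, but use the prior density $\frac12+\frac14\sin(2N\pi\theta)$, with $N\ge1$ an integer. The mean of $Q_a$ is $\frac12\sqrt a\sin(2N\pi\sqrt a)$. At $a=1/4$ its derivative is $\pm N\pi/2$ and the variance is $5/4$. The Cram\'er--Rao inequality gives $1/J^Q(1/4)\le5/(N\pi)^2<1=\Gamma_\psi(1/4)$, and the strict inequality persists near $1/4$.\eop

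\subsection{Infinite-dimensional models}

Given functions $(\phi_j)_{j\ge1}$ on $\Theta$, the \emph{white noise model with signal $\phi$} is the law on $\R^{\mathbb N}$ of $(\phi_j(\theta)+\xi_j)_j$, where the $\xi_j$ are independent standard normal variables.

\begin{lemma}\label{gauss}
Let $S'$ be an error structure with $\phi_j\in\D'$ and $\Gamma'[(\phi_1,\dots,\phi_N)]\le I$ for all $N$. Then $S'\preceq S^V$ for the white noise model with signal $\phi$.
\end{lemma}

\pf Let $h$ be a bounded function of the first $N$ coordinates. Then $Ph=f(\phi)$, where $f(z)=\E h(z+\xi)$ is smooth and $\partial_jf(z)=\E[h(z+\xi)\xi_j]$. By Bessel's inequality, $\Gamma'[Ph]\le|f'(\phi)|^2\le\var h$. Apply Theorem \ref{exist}.\eop

\begin{proposition}
Let $\rho$ be the Wiener measure on $C_0[0,1]$, and $P_\theta$ the law of $\theta+B$, with $B$ a Brownian motion. Then $S^V$ is the Ornstein--Uhlenbeck structure: $\D=\D^{1,2}$ and $\Gamma[\psi]=\int_0^1(D_t\psi)^2dt$.
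\end{proposition}

\pf For an orthonormal basis $(e_j)$ of $L^2[0,1]$ made of smooth functions, this is the white noise model with $\phi_j=\int e_j\,d\theta$. In the Ornstein--Uhlenbeck structure $S^{OU}$ we have $\Gamma[\phi]=I$, and the functions $f(\phi_1,\dots,\phi_N)$ are dense \cite{BH}. Lemma \ref{gauss} gives $S^{OU}\preceq S^V$. In $S^V$, (CR) gives $\Gamma[\phi]\le I$, so $S^V\preceq S^{OU}$.\eop

This model is not dominated. By Theorem \ref{main}, the Malliavin matrix of a Wiener functional is nevertheless an efficiency bound for all its estimators, at almost every path.

\medskip
\textbf{Remark E:} Consider density estimation on $[0,1]$, with $p_\theta=e^\theta/\int e^\theta$ and a centered Gaussian prior on $C[0,1]$ whose Cameron--Martin space is dense. Let $k$ belong to that space and let $\hat k$ be the associated Gaussian variable. For a cylindrical pair built on bounded functions, the derivative of $F$ along $k$ is $\langle\dot F,\tilde k\rangle$. Hence $\int\langle\dot F,\tilde k\rangle d\rho=\int F\hat k\,d\rho$, and $\tilde k\perp\cH_0$. Since $\cT$ is closed and stable under multiplication, $\cT=\cH$. So for all $h\in L^2(\bar P)$, we have $\Gamma[Ph]=\var h$, the mean $\bar h_n$ is efficient, and the Bernstein--von Mises conclusion of Theorem \ref{main} 4) holds. No smoothness or no-bias condition is needed. Such conditions appear in \cite{CRo,Ro}, whose conclusions hold at a prescribed parameter and not only in $\mathbb P$-probability.\eop

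\section{Product structures}
\setcounter{theorem}{0}

The product $S^\otimes$ of countably many error structures $S_i$ has the operator $\Gamma^\otimes=\sum_i\Gamma_i$, where $\Gamma_i$ acts on the $i$-th variable. The functions $f(F_1,\dots,F_p)$, with $f\in C^1\cap Lip$ and each $F_j$ in one of the $\D_i$, are dense in its domain (\cite{BH}, Ch.~V). The following extends Proposition 5.0.9 of \cite{BC}.

\begin{proposition}
Take countably many arbitrary models $(P^i_{\theta_i})$ with priors $\rho_i$. For the model $\bigotimes_iP^i_{\theta_i}$ with prior $\bigotimes_i\rho_i$, we have $S^V=\bigotimes_iS^{V_i}$.
\end{proposition}

\pf Let $h$ be a finite sum of finite products of bounded functions of one coordinate, and let $h_i$ be its conditional expectation under $P_\theta$ given the $i$-th coordinate. It does not depend on $\theta_i$, and $Ph=P^ih_i$. So $\Gamma_i[Ph]\le\var h_i$. The centered $h_i$ are projections of $h$ on orthogonal spaces, so $\sum_i\var h_i\le\var h$. By Theorem \ref{exist}, $S^\otimes\preceq S^V$.

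Conversely, a cylindrical pair of one factor is a cylindrical pair of the product. Hence $(F,\nabla_iF)\in\cG$ for $F\in\D_i$. Gradients from different factors are pointwise orthogonal. For $F=f(F_1,\dots,F_p)$ as above, (\ref{chain}) thus gives a pair $(F,g)\in\cG$ with $|g|^2=\Gamma^\otimes[F]$. By (\ref{pyth}), $S^V\preceq S^\otimes$.\eop

\section{Which error structures come from measurements?}

\subsection{The characterization}

Here only $(\Theta,\mathcal B,\rho)$ is given. A \emph{bound} $(u,\alpha)$ consists of
\begin{itemize}
\item a sequence $u=(u_j)$ in $L^2(\rho)$, with values in a Borel set $K\subset\R^{\mathbb N}$;
\item bounded functions $\alpha_{ij}$ on $K$ such that each matrix $\alpha_d=(\alpha_{ij})_{i,j\le d}$ is symmetric and nonnegative.
\end{itemize}
The bound is \emph{continuous} if the $\alpha_{ij}$ are continuous on $K$ for the product topology. It is \emph{upper semicontinuous} if all the functions $t\cdot\alpha_dt$ are. An error structure is \emph{determined} by the bound if it is the largest one such that
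$$u_j\in\D\quad\text{and}\quad\Gamma[(u_1,\dots,u_d)]\le\alpha_d(u)\qquad\text{for all }j,d .$$
This is so, in particular, when equality holds and the functions $f(u_1,\dots,u_d)$ are dense in $\D$, which is the usual way of specifying an error structure.

\begin{theorem}\label{converse}
For an error structure $S$ the following are equivalent.
\begin{itemize}
\item[a)] $S=S^V$ for some model.
\item[b)] $S$ is determined by a continuous bound.
\item[c)] $S$ is determined by an upper semicontinuous bound.
\item[d)] $S=S^V$ for a white noise model.
\end{itemize}
If in c) we have $\Gamma[u_i,u_j]=\alpha_{ij}(u)$, the model in d) can be chosen so that every $f(u_1,\dots,u_d)$, $f\in C^1\cap Lip$, has an efficient estimator.
\end{theorem}

The signal is built by adding finitely many coordinates at a time. For nonnegative matrices let $\kappa(A,B)$ be the largest eigenvalue of $AB$. It is increasing and sublinear in each argument. If $B$ is invertible, $\kappa(A,B)\le c$ means $A\le cB^{-1}$. For a smooth $\Phi:\R^d\to\R^N$ with bounded derivative, put $J_\Phi=\Phi'^t\Phi'$, and call $\Phi$ \emph{short} if $\sup_K\kappa(J_\Phi,\alpha_d)<1$. Functions on $\R^d$ are viewed as functions on $\R^{\mathbb N}$, and matrices are padded with zeros when needed.

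\begin{lemma}\label{nash}
Let the bound be upper semicontinuous, let $\Phi$ be short on $\R^d$, and let $0<\varepsilon<1$. By adding finitely many components to $\Phi$ one can obtain a short map $\Psi$ on some $\R^e$, $e>d$, such that

i) a nonzero multiple of each $x_j$, $j\le e$, is a component of $\Psi$;

ii) $J_\Psi\ge(1-\varepsilon)(\alpha_d+\varepsilon I)^{-1}$ outside a set of $u_*\rho$-measure at most $\varepsilon$.
\end{lemma}

\pf Decreasing $\varepsilon$, we may fix $0<\eta<\varepsilon$ such that $A_x=\alpha_d(x)+\eta I$ satisfies $\kappa(J_\Phi(x),A_x)\le1-\varepsilon$ on $K$. Then
$$B_x=(1-\varepsilon)A_x^{-1}-J_\Phi(x)\ge0 .$$
By Lusin's theorem, $\alpha_d$ is continuous on a compact set $K_0\subset K$ of measure at least $1-\varepsilon$. Each $x\in K_0$ has an open neighbourhood $O_x$, defined by finitely many coordinates, such that
\begin{align}
&\alpha_d(y)\le A_x,\qquad J_\Phi(y)+B_x\le(1-\varepsilon/2)A_x^{-1}&&\text{for }y\in O_x\cap K,\label{up}\\
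&J_\Phi(y)+B_x\ge(1-\varepsilon)(\alpha_d(y)+\varepsilon I)^{-1}&&\text{for }y\in O_x\cap K_0 .\label{low}
\end{align}
Indeed the three inequalities are strict at $y=x$. The first persists by upper semicontinuity, applied to a finite net of the unit sphere, since $\alpha_d$ is bounded. The other two persist by continuity.

Cover $K_0$ by finitely many $O_{x_l}$, all defined by the first $e>d$ coordinates. Choose $\chi_l\in C_c^\infty(\R^e)$ vanishing outside $O_{x_l}$, with $\sum_l\chi_l^2\le1$ everywhere and equality on $K_0$. The matrix
$$\tilde J=J_\Phi+\sum_l\chi_l^2B_{x_l}$$
is a convex combination of $J_\Phi$ and the $J_\Phi+B_{x_l}$. By (\ref{up}), $\kappa(\tilde J,\alpha_d)\le1-\varepsilon/2$ on $K$. By (\ref{low}), $\tilde J\ge(1-\varepsilon)(\alpha_d+\varepsilon I)^{-1}$ on $K_0$.

Write $B_{x_l}=\sum_{m\le d}b_{lm}b_{lm}^t$, and add to $\Phi$ the components
$$\lambda^{-1}\chi_l(x)\cos(\lambda\,b_{lm}\cdot x),\qquad\lambda^{-1}\chi_l(x)\sin(\lambda\,b_{lm}\cdot x),\qquad\lambda^{-1}x_j\quad(j\le e).$$
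The cross terms cancel, and $J_\Psi=\tilde J+\lambda^{-2}\big(I+d\sum_l\chi_l'^t\chi_l'\big)$. Since $\alpha_e$ is bounded, $\Psi$ is short for large $\lambda$.\eop

\noindent\textbf{Proof of Theorem \ref{converse}:} The implications b)$\Rightarrow$c) and d)$\Rightarrow$a) are trivial.

a)$\Rightarrow$b). Let $(A_j)$ be a countable algebra generating $\mathcal F$, and write $A_i\cap A_j=A_{k(i,j)}$ with $k$ symmetric. Put $u_j=P\mathbf 1_{A_j}$ and $\alpha_{ij}(x)=x_{k(i,j)}-x_ix_j$, and let $K$ be the closure of $u(\Theta)$. Then $\alpha_d(u)$ is the covariance matrix of the first $d$ indicators. By Theorem \ref{exist}, this bound determines $S^V$.

c)$\Rightarrow$d). Start from the zero map on $\R$ and apply Lemma \ref{nash} repeatedly, with $\varepsilon=2^{-s}$ at step $s$. We obtain short maps $\Phi_s:\R^{d_s}\to\R^{N_s}$, each extending the previous one, with $d_s\to\infty$. Take as signal $\phi$ the sequence of all their components, evaluated at $u$. In the structure $S$, the error matrix of $\Phi_s(u)$ is at most $\Phi_s'\alpha_{d_s}\Phi_s'^t\le I$. So $S\preceq S^V$ by Lemma \ref{gauss}.

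Let $F=f(u_1,\dots,u_d)$ with $f\in C^1\cap Lip$, and take $s$ with $d_{s-1}\ge d$. By i), $\Phi_s$ has a linear left inverse $L$. For a row vector $c\in\mathbb Q^{N_s}$ put
$$f_c(z)=f(Lz)+c\,(z-\Phi_s(Lz)).$$
Then $f_c(\Phi_s(u))=F$. Using the coordinates of the observation as the functions $h_j$, this is a cylindrical representation of $F$, with $|\dot F|^2=|f_c'(\Phi_s(u))|^2$. Now $f_c'(\Phi_s(u))=f'L+c\,(I-\Phi_s'L)$, and this equals $c$ whenever $c\,\Phi_s'=f'$. Approximating $c=f'J_{\Phi_s}^{-1}\Phi_s'^t$ by rational vectors, we get at every point
$$\inf_c|f_c'(\Phi_s(u))|^2\le f'J_{\Phi_s}^{-1}f'^t=\sup_y\big(2f'y-y\cdot J_{\Phi_s}y\big).$$
By ii) and the Borel--Cantelli lemma, almost everywhere the right side is at most $(1-2^{-s})^{-1}f'(\alpha_d+2^{-s}I)f'^t$ for large $s$. Apply Lemma \ref{select} to all these representations. It gives, in $S^V$,
$$\Gamma[F]\le v\le f'(u)\,\alpha_d(u)\,f'(u)^t .$$
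The $u_j$ are cylindrical, so they lie in the domain of $S^V$. Taking $f$ linear, we see that $S^V$ obeys the bound. Hence $S^V\preceq S$, and $S^V=S$. If $\Gamma[u_i,u_j]=\alpha_{ij}(u)$, the last two inequalities are equalities, and Lemma \ref{select} gives an efficient estimator of $F$.\eop

\subsection{A structure which comes from no model}

Upper semicontinuity cannot be replaced by lower semicontinuity.

\begin{proposition}
Let $U$ be a dense open subset of $]0,1[$ of measure less than $1$. On $]0,1[^2$ with Lebesgue measure, let $c(x,y)=1+\mathbf 1_U(y)$. The error structure $\D=H^1$, $\Gamma[F]=c\,|F'|^2$ is not of the form $S^V$.
\end{proposition}

\pf Suppose it is, and let $h$ be bounded. By (CR), $Ph$ and $P(h^2)$ have Lipschitz versions, so $\var h$ has a continuous version. Again by (CR), for almost every $y\in U$ and all $x<x'$,
$$|Ph(x',y)-Ph(x,y)|\le\int_x^{x'}\sqrt{\tfrac12\var h(t,y)}\,dt .$$
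By continuity this holds for all $y$. So the error structure $\Gamma'[F]=2(\partial_xF)^2$, with domain $\{F\in L^2:\partial_xF\in L^2\}$, satisfies (CR). Theorem \ref{exist} gives $\Gamma'\le\Gamma$, which is false for $F=x$.\eop

\textbf{Remark F:} The spirals of Lemma \ref{nash} are those of Nash \cite{Na}. His theorem has been used to realize Riemannian metrics on finite-dimensional manifolds as Fisher metrics \cite{Le,CMS}. Theorem \ref{converse} allows infinitely many variables, degenerate and discontinuous coefficients and singular priors, and it identifies the domain. The counterexample follows Sturm's idea of changing a diffusion coefficient on a dense open set \cite{St}.\eop

\section{Conclusion}

Every model and every prior carry an error structure, and its closedness is what makes it an efficiency bound: it supplies the integrations by parts that local asymptotic normality supplies in the classical theory. Conversely, every error structure given by bounded continuous coefficients in countably many generating coordinates describes exactly the attainable precision of some experiment.

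Our statements hold almost everywhere for the prior, or in $\mathbb P$-probability, and say nothing at a prescribed parameter. For arbitrary estimators this is unavoidable, as Hodges' example shows. In full generality, attainment is proved for generic functions and along a subsequence. We do not have a description, valid in every model, of the functions that possess an efficient estimator.

\end{document}
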